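# Optimal Rates for Learning Nonlinear Functionals from Noisy Values at Fixed Spherical Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional neural networks often receive an input function through noisy values at fixed nodes, and their analysis usually begins by denoising each input. We determine how accurately a Hölder functional on the unit ball of $W_p^r(\mathbb S^{d-1})$ can be learned from $n$ labelled functions, all read at the same $M$ nodes under bounded, centered noise of unknown distribution. The minimax rate is obtained for all $n$ and $M$, all $1\le p\le\infty$ and all $\alpha=r/(d-1)>1/p$. It is sharp up to constants when $p<\infty$ and $\alpha>1/2$, apart from two critical values of $\alpha$, and up to logarithmic factors otherwise. With enough training functions, the functional is learned at a polynomially finer resolution than any of its inputs can be recovered. For $\alpha>1/2$ the limiting resolution is $M^{-\min\{1,\alpha p/(p+1)\}}$, against $M^{-\alpha/(2\alpha+1)}$ for denoising, and no other placement of the nodes improves this exponent. The upper bounds are attained by ReLU encoder-decoder networks.

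## 1 Introduction

Many learning tasks ask for a scalar response to a field on a sphere, such as a temperature field or a sky map. The fields are measured by a fixed array of instruments. The measurement errors are seldom known in distribution, and under rounding or counting their distribution changes with the field. Accuracy is then limited by two resources: the number $n$ of training functions and the number $M$ of nodes.

The approximation of functionals by neural networks goes back to Chen and Chen (1995), and rates for deep ReLU networks were given by Song et al. (2023). Our starting point is the work of Yang, Huang, Feng and Zhou (2024). Put $\alpha=r/(d-1)$. They approximate a $\lambda$-Hölder functional on the unit ball of $W_p^r(\mathbb S^{d-1})$ with error $O((\log\log\mathcal N/\log\mathcal N)^{\lambda\alpha})$ using $\mathcal N$ parameters. They also construct an encoder for values at cubature nodes, assuming only that the errors are independent, centered and bounded. It recovers the input at resolution $M^{-\alpha/(2\alpha+1)}$, up to a logarithm, which is the classical limit for a single function (Stone, 1982). This leaves open whether the same limit applies to learning the functional.

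For exactly observed inputs, minimax rates are studied by Meister (2016), Adcock et al. (2025) and Liu (2026). The benchmark on a Sobolev ball is $(\log n)^{-\lambda\alpha}$. Forzani et al. (2016) and Shi et al. (2024) give conditions under which discretizing the inputs preserves a learning rate. Methods for noisy functional inputs are proposed by Patel et al. (2022) and Guha Niyogi and Dey (2026). Sharp transitions from sparse to dense sampling are known for mean estimation (Cai and Yuan, 2011) and functional linear regression (Yan and Yao, 2026). We know of no matching bounds for general nonlinear functionals with fixed nodes and unknown noise.

The closest results concern latent variables with *identically distributed* repeated observations. From $n$ coins tossed $M$ times each, the distribution of the biases can be estimated at resolution $\max\{M^{-1},(M\log n)^{-1/2}\}$ over a wide range of $M$ (Tian et al., 2017; Vinayak et al., 2019). Li et al. (2015) treat mixtures in finite-dimensional subspaces. In our problem the latent variable is infinite-dimensional, and no measurement is repeated, since different nodes see different values of the function. Both features change the answer.

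Our results have three parts.

- We find the minimax rate as a joint function of $n$ and $M$ over the whole range of $p$ and $r$ in which Yang et al. treat noisy input (Theorems 1 and 2).
- We construct an estimator that passes the denoising limit without knowing or estimating the noise distribution. Its output can be realized by a ReLU encoder-decoder network (Theorem 3).
- We identify two obstructions that persist with unlimited training data. One comes from rare localized peaks and makes the exponent depend on $p$. The other comes from oscillation at the scale of the nodes and changes the exponent again when $r<(d-1)/2$.

Section 2 states the results and Section 3 proves them. Section 4 concludes, and Table 1 collects the notation.

## 2 Main results

### 2.1 Learning from discrete and noisy input

Fix $d\ge2$, $1\le p\le\infty$, $0<\lambda\le1$, and $r$ with $\alpha=r/(d-1)>1/p$. Let $K$ be the unit ball of $W_p^r(\mathbb S^{d-1})$ for the norm $\|(I-\Delta_0)^{r/2}f\|_p$, where $\Delta_0$ is the Laplace–Beltrami operator and the surface measure is normalized. The functions in $K$ are continuous and uniformly bounded.

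The filtered operator $V_m$ maps into the spherical polynomials of degree at most $2m$ and satisfies
$$\|f-V_mf\|_p\le Cm^{-r},\qquad f\in K \tag{1}$$
(Yang et al., 2024, Lemma 1). The encoder $E_m$ lists the spherical harmonic coefficients of $V_mf$.

Let $\mathcal F$ be the class of functionals $F:L_p\to[-1,1]$ with $|F(f)-F(g)|\le\|f-g\|_p^\lambda$. By McShane's extension theorem, a functional with these properties on a subset of $L_p$ extends to a member of $\mathcal F$.

We call the nodes $\Xi=(\xi_1,\dots,\xi_M)$ *quasi-uniform* if their mutual distances are at least $c_0M^{-1/(d-1)}$ and their covering radius is at most $c_0^{-1}M^{-1/(d-1)}$. The maximal separated sets that carry the standard positive cubature rules are of this kind (Dai and Xu, 2013, Chapter 6). Constants $c,C$ depend only on $d,p,r,\lambda,c_0$.

**Definition 1.** Let $f$ have an unknown distribution $\mu$ on $K$, and let $F\in\mathcal F$. Given $f$, let $y,\epsilon_1,\dots,\epsilon_M$ be independent variables in $[-1,1]$ with
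$$\mathbb E[y\mid f]=F(f),\qquad \mathbb E[\epsilon_j\mid f]=0 .$$
The data are $n$ independent copies of $(y,Z_1,\dots,Z_M)$, where $Z_j=f(\xi_j)+\epsilon_j$ are the *readings*. The minimax risk is
$$\mathcal E(n,\Xi)=\inf_{\widehat F}\ \sup\ \mathbb E\int_K|\widehat F-F|\,d\mu ,$$
where the supremum is over $\mu$, $F$ and the conditional distributions above.

Thus the noise hypothesis of Yang et al. is imposed on each training function. The noise distribution may vary with the node and with the function, and our lower bounds use this freedom.

### 2.2 The minimax rate

Let $n\ge3$ and $M\ge2$. Put $L=\log n$, $T=L^{2\alpha+1}/M$, and
$$\beta=\min\{1,\alpha+\tfrac12\},\qquad \gamma=\min\Big\{1,\ \frac{\alpha}{1+1/(p\beta)}\Big\}.$$
Define
$$\rho=\begin{cases}L^{-\alpha}\log^\alpha(e+T),&\alpha\le1,\\[2pt] L^{-\alpha}(1+T)^{(\alpha-1)/(2\alpha)},&\alpha>1,\end{cases}\qquad\qquad \delta=\max\{M^{-\gamma},\rho\}.$$
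We call the parameters *regular* if $p<\infty$, $\alpha>1/2$ and $\alpha\notin\{1,1+1/p\}$.

**Theorem 1.** *For regular parameters and quasi-uniform nodes,*
$$c\,\delta^\lambda\le\mathcal E(n,\Xi)\le C\,\delta^\lambda .$$
*The lower bound holds for every list of $M$ nodes, with repetitions allowed.*

**Theorem 2.** *For all other $1\le p\le\infty$ and $\alpha>1/p$, and quasi-uniform nodes,*
$$c\,\delta^\lambda\log^{-C}(e+1/\delta)\le\mathcal E(n,\Xi)\le C\,\delta^\lambda\log^{C}(e+1/\delta).$$

The term $M^{-\gamma}$ is the resolution that remains as $n\to\infty$. Its exponent has three ranges.

| Smoothness (with $\alpha>1/p$) | $\gamma$ |
|---|---|
| $\alpha\le 1/2$ | $\dfrac{\alpha p(2\alpha+1)}{p(2\alpha+1)+2}$ |
| $1/2\le\alpha\le1+1/p$ | $\dfrac{\alpha p}{p+1}$ |
| $\alpha\ge1+1/p$ | $1$ |

**Remark 1.** In every range $\gamma>\alpha/(2\alpha+1)$. Moreover, $\delta=o(M^{-\alpha/(2\alpha+1)})$ whenever $M\to\infty$ and $M=o(L^{2\alpha+1})$. For example, on $W_2^4(\mathbb S^2)$ a single input can be recovered at resolution $M^{-2/5}$. A Lipschitz functional is learned with error of order $M^{-1}$ once $\log n\ge M$.

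**Remark 2.** For regular parameters, the benchmark $(\log n)^{-\lambda\alpha}$ is attained if and only if $M\gtrsim(\log n)^{2\alpha+1}$. If in addition $\alpha<1$ and $a<2\alpha+1$ is fixed, then
$$\mathcal E(n,\Xi)\asymp\Big(\frac{\log\log n}{\log n}\Big)^{\lambda r/(d-1)}\qquad\text{for}\quad \Big(\frac{L}{\log L}\Big)^{1+1/p}\le M\le L^{a}.$$
Across this polynomially wide range of $M$, additional nodes improve only the constant.

**Remark 3.** The risk measures recovery of $F$ itself. Our estimator belongs to $\mathcal F$, so evaluating it at an approximation $\tilde f$ of a new input adds at most $\|\tilde f-f\|_p^\lambda$ to the error. In prediction, the gain therefore appears when new inputs are measured or simulated more accurately than the training inputs.

### 2.3 Estimation by encoder-decoder networks

The upper bounds follow from the next proposition. Let $\Psi(t)=\log(e+t)$ for $\alpha\le1$, and $\Psi(t)=(1+t)^{(\alpha-1)/(\alpha+1)}$ for $\alpha>1$.

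**Proposition 1.** *There are constants $A,J_0$ with the following property. Let $J\ge J_0$ and $k=2^{J(d-1)}$. Put $\Lambda=A$ for regular parameters and $\Lambda=J^A$ otherwise. If the nodes are quasi-uniform and*
$$M\ge\Lambda k^{\alpha/\gamma},\qquad L\ge\Lambda\,k\,\Psi(k^{2\alpha+1}/M), \tag{2}$$
*then some estimator $\widehat F\in\mathcal F$ has risk at most $Ck^{-\alpha\lambda}$. For $p=\infty$ the bound has an additional factor $J^{2\lambda}$.*

**Theorem 3.** *The upper bounds of Theorems 1 and 2 are attained by an estimator $D\circ E_m$, where $D$ is a ReLU network with at most $C\sqrt n$ parameters.*

### 2.4 Lower bounds

**Proposition 2.**

1. *For arbitrary nodes, $\mathcal E(n,\Xi)\ge c\max\{\rho,M^{-1},M^{-\alpha}\}^\lambda$.*
2. *For arbitrary nodes and $p<\infty$, $\mathcal E(n,\Xi)\ge cM^{-\lambda\alpha p/(p+1)}$.*
3. *For quasi-uniform nodes, $p<\infty$ and $\alpha<1/2$, $\mathcal E(n,\Xi)\ge c(M^{-\gamma}/\log M)^\lambda$.*

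These three statements contain the lower bounds of Theorems 1 and 2.

## 3 Proof of main results

For the upper bound we attach to each $f$ a probability density $q_f$ concentrated near a finite-dimensional code of $f$. We then estimate $q_f$ from the readings with negligible bias, and average over the training functions to remove the large variance. This follows the principle of deconvolution kernel regression (Fan and Truong, 1993). Since only the means of the readings are known, our estimate is affine in each reading. The main task is to keep $q_f$ positive under this restriction.

### 3.1 A multiscale encoder with independent replicates

By radial projection of the facets of a cube, identify the sphere with $2d$ copies of $[0,1]^{d-1}$. Surface measure is then comparable to Lebesgue measure. Let $\mathcal D_j$ be the dyadic cubes of generation $j$, and put $k_j=2^{j(d-1)}$.

Fix a power of two $R>\max\{r,1\}$, and let $\mathbb P$ be the polynomials of degree less than $R$ in each variable. For $f\in K$ write $\operatorname{err}(Q)=\inf_{P\in\mathbb P}\|f-P\|_{L_\infty(Q)}$. The following estimate is classical in nature (Birman and Solomyak, 1967).

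**Lemma 1.** *For $f\in K$, $\ \|(\operatorname{err}(Q))_{Q\in\mathcal D_j}\|_{\ell_p}\le Ck_j^{1/p-\alpha}$.*

*Proof.* By (1), $f=\sum_i g_i$ with spherical polynomials $g_i$ of degree at most $2^{i+1}$ and $\|g_i\|_p\le C2^{-ir}$. By Bernstein's inequality, the derivatives of $g_i$ of order $R$ in our charts have $L_p$ norm at most $C2^{i(R-r)}$. Let $\mathsf P_j$ be the orthogonal projection onto $\mathbb P$ on each cube of $\mathcal D_j$. The Bramble–Hilbert lemma gives
$$\|f-\mathsf P_jf\|_p\le C\sum_i2^{-ir}\min\{1,2^{(i-j)R}\}\le Ck_j^{-\alpha}.$$
For $Q\in\mathcal D_j$, equivalence of norms on $\mathbb P$ gives
$$\operatorname{err}(Q)\le C\sum_{i\ge j}k_i^{1/p}\|\mathsf P_{i+1}f-\mathsf P_if\|_{L_p(Q)}.$$
Minkowski's inequality and $\alpha>1/p$ finish the proof. ∎

**The coefficients.** For $t\in[0,1)^{d-1}$, let $I_{Q,t}f\in\mathbb P$ interpolate $f$ at the points $(a+t)/R$, $a\in\{0,\dots,R-1\}^{d-1}$, in the normalized coordinates of $Q$. Let $Q^+$ be the parent of $Q$, with $I_{Q^+,t}=0$ in generation zero.

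Let $\mathcal I_j$ be the set of pairs $\iota$ consisting of a cube $Q\in\mathcal D_j$ and a monomial of $\mathbb P$ in its normalized coordinates. Write $P_\iota$ for that monomial, extended by zero outside $Q$. Then $|\mathcal I_j|\asymp k_j$ and
$$\Big\|\sum_{\iota\in\mathcal I_j}u_\iota P_\iota\Big\|_p\le Ck_j^{-1/p}\|u\|_{\ell_p}. \tag{3}$$

Let $\theta_{\iota,t}(f)$ be the coefficient of $P_\iota$ in $I_{Q,t}f-I_{Q^+,t}f$, and put $\theta_\iota=\int\theta_{\iota,t}\,dt$. Each $\theta_{\iota,t}$ combines at most $2R^{d-1}$ point values with bounded coefficients, and it annihilates $\mathbb P$ when $j\ge1$. Set $\operatorname{err}_\iota=\operatorname{err}(Q^+)$ for $j\ge1$ and $\operatorname{err}_\iota=\|f\|_\infty$ for $j=0$. Then
$$|\theta_{\iota,t}(f)|\le C\operatorname{err}_\iota,\qquad \Big\|f-\sum_{j\le J}\sum_{\iota\in\mathcal I_j}\theta_\iota(f)P_\iota\Big\|_p\le Ck_J^{-\alpha}. \tag{4}$$
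The second bound follows from Lemma 1, because the sum telescopes to $\int I_{Q,t}f\,dt$ on each $Q\in\mathcal D_J$.

**The parameters.** Assume (2), with $k=k_J$. Since $M\ge k^\alpha$, there is a largest $j_0\le J$ with $k_{j_0}^{1+\alpha}\le Mk^{-\alpha}$. For $0\le j\le J$ put
$$w_j=(1+\min\{j,|j-j_0|,J-j\})^{-2},\qquad h_j=w_jk^{-\alpha},$$
$$s_j=\frac{k_j^{1/p-\alpha}}{h_j},\qquad m_j=\frac{k_j^{1-\alpha}}{h_j},\qquad v_j=\frac{k_j^2}{h_j^2w_jM}.$$
Here $h_j$ is the resolution at level $j$. We have $\sum_j w_j\le C$. A fixed power of $w_j^{-1}$ does not change the order of a geometric sum whose largest term is at $0$, $j_0$ or $J$.

Let $c_1$ be a small constant, fixed in Lemma 2. Let $N_j$ be the largest power of $2^{d-1}$ such that
$$k_jN_jb_j\le c_1w_jM,\qquad\text{where } b_j=\lceil12\log N_j\rceil .$$
Given $\eta>0$, if $A$ and then $J_0$ are large enough, we have $k_jN_jb_j\asymp w_jM$ and
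$$k_jN_j\ge k(J+1)^{2/\alpha},\qquad s_j\le\begin{cases}\eta N_jb_j,&\alpha>1/2,\\ \eta N_j^\beta,&\alpha\le1/2.\end{cases} \tag{5}$$

To check this, note that $\alpha/\gamma=\max\{\alpha,1+1/(p\beta)\}$ and $k_jN_j\ge cM/(J^2\log M)$. Together with (2), these give the first inequality. For $\alpha>1/2$,
$$\frac{s_j}{N_jb_j}\le \frac{Ck_j^{1+1/p-\alpha}k^\alpha}{w_j^2M}\le \frac{Ck^{\alpha/\gamma}}M,$$
with an additional factor $J^4$ if $\alpha=1+1/p$. For $\alpha\le1/2$, use $k_js_j^{1/\beta}\le k^{\alpha/\gamma}(J+1)^{2/\beta}$.

**The replicates.** At level $j$, divide $[0,1)^{d-1}$ into $N_j$ equal dyadic cells $\Gamma$.

**Lemma 2.** *There are linear statistics $X_{\iota,\Gamma,l}$ of the readings, for $j\le J$, $\iota\in\mathcal I_j$ and $1\le l\le b_j$, that are independent given $f$ and satisfy $|X_{\iota,\Gamma,l}|\le C/(h_jN_j)$. Write $x_{\iota,\Gamma,l}$ for their conditional means, and put*
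$$x_{\iota,\Gamma}=\frac1{b_j}\sum_lx_{\iota,\Gamma,l},\qquad x_\iota=\sum_\Gamma x_{\iota,\Gamma},$$
$$a_{\iota,\Gamma}=\max_l|x_{\iota,\Gamma,l}|,\qquad o_{\iota,\Gamma}=\max_l|x_{\iota,\Gamma,l}-x_{\iota,\Gamma}|.$$
*Then*
$$a_{\iota,\Gamma}\le \frac{Cs_j}{N_j},\qquad \sum_{\iota\in\mathcal I_j}\sum_\Gamma a_{\iota,\Gamma}\le Cm_j,\qquad \Big(\sum_\Gamma o_{\iota,\Gamma}^2\Big)^{1/2}\le Cs_jN_j^{\max\{\frac12,\frac1p\}-\alpha-1}. \tag{6}$$
*Moreover, the map $\mathcal Ru=\sum_{j\le J}h_j\sum_{\iota\in\mathcal I_j}u_\iota P_\iota$ satisfies $\|f-\mathcal Rx\|_p\le Ck^{-\alpha}$.*

*Proof.* As $t$ runs over $\Gamma$, each evaluation point of $\theta_{\iota,t}$ runs over a dyadic cube of volume comparable to $(k_jN_j)^{-1}$. Call these the cubes of $(\iota,\Gamma)$. For fixed $j$ they belong to two consecutive generations, and each occurs for boundedly many pairs $(\iota,\Gamma)$.

A *stencil* in a cube $B$ is a set of $R^{d-1}$ nodes in $B$ on which interpolation by $\mathbb P$ is unisolvent, with Lebesgue constant at most $C$ on $B$. Small perturbations of a tensor grid retain this property. Hence $B$ has $R^{d-1}$ descendants, a fixed number of generations below it, such that any choice of one node in each is a stencil.

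We need $b_j$ stencils in each cube of each $(\iota,\Gamma)$, all disjoint, also across levels. Each stencil amounts to $R^{d-1}$ requests for an interior node of a specified dyadic cube. Choose $i_*$ with $k_{i_*}\asymp M$ such that every cube of $\mathcal D_{i_*}$ has an interior node. For small $c_1$, all requests are in generations at most $i_*$.

A cube of generation $i\le i_*$ has at least $k_{i_*}/k_i$ interior nodes. The requests on it and its descendants number at most
$$C\sum_j b_jk_jN_j/k_i\le Cc_1M/k_i .$$
For small $c_1$ we can therefore serve all requests with distinct nodes, proceeding from smaller cubes to larger ones.

Define $X_{\iota,\Gamma,l}$ by the expression $h_j^{-1}\int_\Gamma\theta_{\iota,t}(f)\,dt$, replacing each point value of $f$ by the value of the polynomial that interpolates the readings on the $l$th stencil of the corresponding cube. Independence and the bound on $|X_{\iota,\Gamma,l}|$ follow.

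Let $\operatorname{err}_{\iota,\Gamma}$ be the largest $\operatorname{err}(B)$ over the cubes of $(\iota,\Gamma)$. Then $\operatorname{err}_{\iota,\Gamma}\le\operatorname{err}_\iota$. By stability of the stencils and Lemma 1,
$$\Big|x_{\iota,\Gamma,l}-\frac1{h_j}\int_\Gamma\theta_{\iota,t}(f)\,dt\Big|\le\frac{C\operatorname{err}_{\iota,\Gamma}}{h_jN_j},\qquad \|(\operatorname{err}_{\iota,\Gamma})_{\iota\in\mathcal I_j,\Gamma}\|_{\ell_p}\le C(k_jN_j)^{1/p-\alpha}.$$
With (4), this gives $a_{\iota,\Gamma}\le C\operatorname{err}_\iota/(h_jN_j)$ and $o_{\iota,\Gamma}\le C\operatorname{err}_{\iota,\Gamma}/(h_jN_j)$. Now (6) follows from Lemma 1 and Hölder's inequality.

The same estimates, with (3) and (5), give
$$\Big\|\sum_{\iota\in\mathcal I_j}(h_jx_\iota-\theta_\iota(f))P_\iota\Big\|_p\le C(k_jN_j)^{-\alpha}\le Ch_j .$$
Sum over $j$ and use (4). ∎

### 3.2 A positive kernel that can be estimated under unknown noise

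**Lemma 3.** *There is a probability density $\kappa$ on $\mathbb R$ whose Fourier transform is supported in $[-1,1]$, such that $|\kappa^{(l)}|\le\kappa$ for all $l\ge0$ and $\kappa(u)\le Ce^{-c\sqrt{|u|}}$.*

*Proof.* Let $\kappa_0(z)=\prod_{i\ge1}\operatorname{sinc}^2(z/i^{3/2})$. Since $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min\{1,1/|z|\}$,
$$|\kappa_0(z)|\le C\exp(C|\operatorname{Im}z|-c|z|^{2/3}).$$
So $\kappa_0$ has compactly supported Fourier transform. Cauchy's estimate on circles of radius $l$ gives $|\kappa_0^{(l)}(u)|\le C^{l+1}e^{-c|u|^{2/3}}$ for real $u$.

Put $\kappa_1=\kappa_0*e^{-\sqrt{|\cdot|}}$. From $\big|\sqrt{|u-t|}-\sqrt{|u|}\big|\le\sqrt{|t|}$ we get $\kappa_1(u)\asymp e^{-\sqrt{|u|}}$ and $|\kappa_1^{(l)}|\le C^l\kappa_1$. Dilate $\kappa_1$ by a large constant and normalize it. ∎

For an entire function $S$ of $q$ variables, let $\|S\|_*$ be the sum of the absolute values of its Taylor coefficients, and put $[S]=S(-\nabla)\kappa^{\otimes q}$. The Fourier transform of $[S]$ is $S(i\omega)$ times that of $\kappa^{\otimes q}$. Thus
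$$|[S]|\le\|S\|_*\kappa^{\otimes q},\qquad \int[S]=S(0),\qquad [e^{\langle x,\cdot\rangle}S]=[S](\cdot-x).$$
Also $\|\kappa\|_2\le1$, because $\|\kappa\|_\infty\le\|\kappa'\|_1\le1$. For a random polynomial $S$, Plancherel's theorem therefore gives
$$\mathbb E\|[S]\|_2^2\le\sup_{\omega\in[-1,1]^q}\mathbb E|S(i\omega)|^2. \tag{7}$$

We estimate exponentials by a truncated and symmetrized form of the Poisson product estimator (see Beskos et al., 2006). Let $\mathcal S$ be a random subset of $\{1,\dots,b\}$, uniform given its size. Let its size be Poisson with mean $b/2$, conditioned to be at most $b$. Define
$$\Phi_b(z_1,\dots,z_b)=\mathbb E_{\mathcal S}\prod_{l\in\mathcal S}(1+2z_l/b).$$
This polynomial is symmetric and affine in each variable, and $\Phi_b(0)=1$. Because of the symmetry, disagreement among the replicates enters only at second order.

**Lemma 4.** *Let $z\in\mathbb C^b$ have average $z_0$, and put $a=\max_l|z_l|$ and $o=\max_l|z_l-z_0|$. Then*
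$$|\Phi_b(z)-e^{z_0}|\le Ce^{2a}(e^{-b/6}+o^2).$$

*Proof.* Clearly $|\Phi_b(z)|\le e^{2a}$. If $Y$ is Poisson with mean $b/2$, then $\mathbb E(1+2z_0/b)^Y=e^{z_0}$, and
$$\mathbb E\big[1_{Y>b}(1+2a/b)^Y\big]\le2^{-b}e^{b/2+2a}\le e^{2a-b/6}.$$
In particular $\mathbb P(Y>b)\le e^{-b/6}$. Hence $|\Phi_b(z_0\mathbf 1)-e^{z_0}|\le2e^{2a-b/6}$.

Now let $G(\zeta)=\Phi_b(z_0\mathbf 1+\zeta(z-z_0\mathbf 1))$. Symmetry gives $G'(0)=0$, and $|G(\zeta)|\le e^{2a+2}$ for $|\zeta|\le1/o$. If $o\le1$, Schwarz's lemma yields $|G(1)-G(0)|\le2e^{2a+2}o^2$. If $o>1$, use $|G(1)-G(0)|\le2e^{2a}$. ∎

For $\iota\in\mathcal I_j$ define the observable polynomial
$$\Theta_\iota(z)=\prod_\Gamma\Phi_{b_j}(zX_{\iota,\Gamma,1},\dots,zX_{\iota,\Gamma,b_j}).$$
A bar will denote conditional expectation given $f$. By independence, $\overline\Theta_\iota$ is obtained by replacing every $X$ by its mean. In particular, it does not depend on the noise distribution.

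**Lemma 5.** *If $A$ and $J_0$ are large enough, then for every $f\in K$ the function $[\overline\Theta_\iota]$ is a probability density bounded by $\frac32\kappa(\cdot-x_\iota)$.*

*Proof.* For $|z|\le2$, Lemma 4 and (6) give
$$\sum_\Gamma\Big|e^{-zx_{\iota,\Gamma}}\Phi_{b_j}\big((zx_{\iota,\Gamma,l})_l\big)-1\Big|\le Ce^{Cs_j/N_j}\Big(N_j^{-1}+(s_j/N_j)^2N_j^{-2\vartheta}\Big),$$
where $\vartheta=\alpha-\max\{1/2,1/p\}$.

If $\alpha>1/2$, then $\vartheta>0$, and by (5) the right side is at most $CN_j^{C\eta}(N_j^{-1}+b_j^2N_j^{-2\vartheta})$. If $\alpha\le1/2$, then $1+\vartheta=\beta$, and it is at most $C(N_j^{-1}+\eta^2)$. Since $N_j\ge(J+1)^{2/\alpha}$, it is below $1/3$ for small $\eta$ and large $J_0$.

It follows that $\overline\Theta_\iota(z)=e^{x_\iota z}(1+g(z))$, where $g(0)=0$ and $|g|\le1/2$ on $|z|\le2$. Cauchy's estimates give $\|g\|_*\le1/2$. So $[1+g]$ lies between $\frac12\kappa$ and $\frac32\kappa$ and has integral one. ∎

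Let $q_f=\bigotimes_\iota[\overline\Theta_\iota]$, the product being over all levels $j\le J$.

**Lemma 6.** *There is a function $\widehat q$, computed from the readings, such that for all $f\in K$*
$$\|\mathbb E[\widehat q\mid f]-q_f\|_1\le Ck^{-\alpha},\qquad \mathbb E\big[\|\widehat q\|_2^2\mid f\big]\le\exp\big(Ck\Psi(k^{2\alpha+1}/M)\big).$$
*When $\alpha=1$, the exponent has an additional factor $J^4$.*

*Proof.* All expectations are conditional on $f$. Put $S_j(z)=\prod_{\iota\in\mathcal I_j}\Theta_\iota(z_\iota)$. For $\omega\in[-1,1]^{\mathcal I_j}$ and $\zeta\in\mathbb C$,
$$\mathbb E\Big|1+\frac{2i\zeta\omega_\iota X_{\iota,\Gamma,l}}{b_j}\Big|^2\le1+\frac{4|\operatorname{Im}\zeta|\,a_{\iota,\Gamma}}{b_j}+\frac{C|\zeta|^2}{(h_jN_jb_j)^2}.$$
Jensen's inequality in $\mathcal S$, independence and (6) give
$$\mathbb E|S_j(i\zeta\omega)|^2\le\exp\big(C|\operatorname{Im}\zeta|\,m_j+C|\zeta|^2v_j\big). \tag{8}$$

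For $j\le j_0$ put $S_j^\circ=S_j$. For $j>j_0$ let $S_j^\circ$ be the part of $S_j$ of total degree at most $C_1m_j$. Define $\widehat q=\bigotimes_j[S_j^\circ]$.

*Bias.* By (6), $\|\overline S_j(2\,\cdot)\|_*\le\exp(4\sum a_{\iota,\Gamma})\le e^{Cm_j}$. So $\|\overline S_j-\overline{S_j^\circ}\|_*\le e^{-m_j}$ for a large constant $C_1$. Each $[\overline S_j]$ is a probability density, so the bias in $L_1$ is at most $\prod_j(1+e^{-m_j})-1$. This is $O(k^{-\alpha})$, because $m_j\ge k^{\min\{1,\alpha\}}$.

*Second moment.* For $j\le j_0$ use (8) with $\zeta=1$. For $j>j_0$ we have
$$\frac{v_j}{m_j}=\frac{k_j^{1+\alpha}k^\alpha}{w_j^2M}\ge1 .$$
Extract the homogeneous parts of $S_j(i\zeta\omega)$ by Cauchy's formula on $|\zeta|^2=m_j/v_j$. By (8), the part of degree $l$ has second moment at most $(v_j/m_j)^le^{Cm_j}$. Independence of the levels and (7) now give $\mathbb E\|\widehat q\|_2^2\le e^{CH}$, where
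$$H=\sum_{j\le j_0}v_j+\sum_{j>j_0}m_j\log(ev_j/m_j).$$

Put $T_k=k^{2\alpha+1}/M$. The first sum is at most $Ck_{j_0}^2k^{2\alpha}/M\le Ck_{j_0}^{1-\alpha}k^\alpha$.

If $\alpha\le1$, this is at most $Ck$. Since $v_j/m_j\le T_kw_j^{-2}$, the second sum is at most $Ck\log(e+T_k)$, with an additional factor $J^4$ when $\alpha=1$.

If $\alpha>1$, use $v_j/m_j\le(k_j/k_{j_0})^{1+\alpha}w_j^{-2}$. The second sum is then also at most $Ck_{j_0}^{1-\alpha}k^\alpha=Ck(k/k_{j_0})^{\alpha-1}$. Maximality of $j_0$ gives $(k/k_{j_0})^{1+\alpha}\le C(1+T_k)$, so $H\le Ck\Psi(T_k)$. ∎

### 3.3 Proof of the upper bounds

*Proof of Proposition 1.* Given $f$, let $U$ have density $q_f$. The variables $U_\iota-x_\iota$ are independent, with densities at most $\frac32\kappa$. By (3) and Lemma 2,
$$\mathbb E\|\mathcal RU-f\|_p\le\varepsilon:=Ck^{-\alpha}. \tag{9}$$
For $p=\infty$ we take $\varepsilon=CJ^2k^{-\alpha}$ instead, since the expected maximum of $O(k)$ such variables is $O(J^2)$.

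The sum $\sum_\iota|U_\iota-x_\iota|$ has mean $O(k)$. For every fixed integer $q$, its central moment of order $2q$ is $O(k^q)$. Together with (6), this shows that for a large constant $C_2$ the set
$$\mathcal G=\Big\{u:\ \sum_{\iota\in\mathcal I_j}|u_\iota|\le C_2(m_j+k)\ \text{ for all }j\le J\Big\}$$
satisfies $\mathbb P(U\notin\mathcal G)\le Ck^{-\alpha}$. An $\ell_1$ ball of radius $t$ in $\mathbb R^q$ has volume at most $(2et/q)^q$, and $(m_j+k)/k_j\le C(k/k_j)^{\alpha+1}$. Hence
$$\log|\mathcal G|\le C\sum_jk_j(1+J-j)\le Ck .$$

Let $\widehat q_i$ be computed from the readings of the $i$th training function. Put
$$\widehat\pi_0=\frac1n\sum_i\widehat q_i,\quad \widehat\pi_1=\frac1n\sum_iy_i\widehat q_i,\quad \pi_0=\int q_f\,d\mu,\quad \pi_1=\int F(f)q_f\,d\mu .$$
For large $A$, Lemma 6, the Cauchy–Schwarz inequality and (2) give
$$\mathbb E\int_{\mathcal G}|\widehat\pi_a-\pi_a|\le Ck^{-\alpha}+\big(|\mathcal G|\,\mathbb E\|\widehat q\|_2^2/n\big)^{1/2}\le Ck^{-\alpha}+n^{-1/4}\le Ck^{-\alpha},\qquad a=0,1. \tag{10}$$

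By the Arzelà–Ascoli theorem, some finite subset of $\mathcal F$ is $k^{-\alpha}$-dense in $\mathcal F$ for the uniform norm on the compact set $\mathcal R\mathcal G$. Let $\widehat F$ minimize
$$\int_{\mathcal G}|\widehat\pi_1-(G\circ\mathcal R)\,\widehat\pi_0|$$
over $G$ in this subset. Let $\mathcal L(G)$ be the same integral with $\pi_0,\pi_1$ in place of their estimates.

By (9), $\mathcal L(F)\le\mathbb E|F(f)-F(\mathcal RU)|\le\varepsilon^\lambda$. By (10), $\mathbb E\mathcal L(\widehat F)\le\mathcal L(F)+Ck^{-\alpha}$. Both functionals belong to $\mathcal F$, so
$$\begin{aligned}\int|\widehat F-F|\,d\mu&\le2\varepsilon^\lambda+\int|\widehat F-F|(\mathcal Ru)\,\pi_0(u)\,du\\&\le2\varepsilon^\lambda+\mathcal L(\widehat F)+\mathcal L(F)+2\,\mathbb P(U\notin\mathcal G).\end{aligned}$$
Taking expectations proves the proposition. ∎

*Proof of the upper bounds in Theorems 1 and 2.* The number $k_*=\rho^{-1/\alpha}$ satisfies
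$$k_*\Psi(k_*^{2\alpha+1}/M)\le2L .$$
For $\alpha\le1$ this follows from $k_*=L/\log(e+T)\le L$. For $\alpha>1$ it follows from
$$k_*=L(1+T)^{-(\alpha-1)/(2\alpha^2)},\qquad k_*^{2\alpha+1}/M\le(1+T)^{(\alpha+1)/(2\alpha^2)}.$$

Take the largest $k=k_J\le t\,\delta^{-1/\alpha}$. Here $t$ is a small constant for regular parameters, and $t=c\log^{-C}(e+1/\delta)$ otherwise. Then $k^{\alpha/\gamma}\le tM$ and $k\Psi(k^{2\alpha+1}/M)\le2tL$, so (2) holds and Proposition 1 applies. If there is no such $J\ge J_0$, then $\delta\ge c$ and the zero estimator suffices. ∎

*Proof of Theorem 3.* Keep this $k$, and put $m=2^J$ and $\varepsilon=k^{-\alpha}$. By (4) and Lemma 1, the level-$j$ coefficients of functions in $K$ lie in a ball of radius $Ck_j^{-\alpha}$ for the norm $k_j^{-1/p}\|\cdot\|_{\ell_p}$. Covering these balls at accuracy $h_j$ gives a $C\varepsilon$-net of $K$ with at most $\exp(C\sum_jk_j(1+J-j))\le e^{Ck}$ elements. By (1), we may take its elements $g_i$ to be spherical polynomials of degree at most $2m$.

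This polynomial space has dimension $O(k)$. A $\frac12$-net of its dual unit sphere gives a norm $\|\cdot\|'$ that is a maximum of $e^{Ck}$ linear forms and satisfies $\|g\|_p\le\|g\|'\le2\|g\|_p$. Define
$$D(g)=\min_i\big\{\widehat F(g_i)+\varepsilon^{\lambda-1}\|g-g_i\|'\big\}.$$
As a function of the coefficients of $g$, this is a minimum of maxima of affine functions. It is therefore a ReLU network with at most $e^{Ck}\le\sqrt n$ parameters, provided $A$ is large.

The inequality $t^\lambda\le\varepsilon^\lambda+\varepsilon^{\lambda-1}t$ gives $D\ge\widehat F-\varepsilon^\lambda$. For $g=V_mf$ with $f\in K$, the nearest $g_i$ gives $D(g)\le\widehat F(g)+C\varepsilon^\lambda$. With (1), we obtain $|D\circ E_m-\widehat F|\le C\varepsilon^\lambda$ on $K$. ∎

### 3.4 Proof of the lower bounds

Let $K_0=\{f\in K:\|f\|_\infty\le1/2\}$. For $f\in K_0$ take independent readings $Z_j\in\{\pm\frac12\}$ with means $f(\xi_j)$. This noise is allowed by Definition 1. The signs of the readings have law
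$$P_f(z)=2^{-M}\prod_{j}(1+2z_jf(\xi_j)),\qquad z\in\{\pm1\}^M .$$

**Lemma 7.** *Let $\tau\ne0$ be a finitely supported signed measure on $K_0$ with total mass zero and total variation $\|\tau\|$. For an atom $f$, let $\operatorname{sep}(f)$ be its $L_p$ distance to the atoms of opposite sign. If $\|\int P_f\,d\tau\|_{\ell_1}\le\|\tau\|/n$, then*
$$\mathcal E(n,\Xi)\ge\frac{\|\tau\|}{4\int\operatorname{sep}^{-\lambda}d|\tau|}.$$

*Proof.* On the atoms put $F=\frac12\operatorname{sign}(\tau)\operatorname{sep}^\lambda$. This function is $\lambda$-Hölder with constant one and is bounded by $1/2$, so it extends to a member of $\mathcal F$. Let $\mu=B\tau/F$, with $B>0$ chosen to make $\mu$ a probability measure. Then $\int|F|\,d\mu=B\|\tau\|\le1/2$.

Use labels in $\{\pm1\}$ and compare the targets $F$ and $-F$. The two laws of one observation have total variation distance $B\|\int P_f\,d\tau\|_{\ell_1}\le1/(2n)$. The laws of the whole sample are thus at distance at most $1/2$. Le Cam's two-point inequality bounds the risk below by $B\|\tau\|/2$, which is the claim. ∎

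A *bump of radius $\varrho$* is a rescaled smooth zonal profile with values in $[0,1]$. It equals one on a cap of radius $\varrho/4$ and vanishes outside the concentric cap of radius $\varrho/2$. A linear combination $g$ of such bumps with disjoint supports satisfies
$$\|g\|_{W_p^r}\le C\varrho^{-r}\|g\|_p. \tag{11}$$
For even integers $r$ this follows by differentiation. The general case follows from the moment inequality $\|\mathsf A^ag\|\le C\|g\|^{1-a/l}\|\mathsf A^lg\|^{a/l}$, $0<a<l$, for $\mathsf A=I-\Delta_0$ (Engel and Nagel, 2000, Section II.5).

For any integer $k\ge1$, take $2k$ disjoint caps of a common radius comparable to $k^{-1/(d-1)}$. Keep $k$ of them that contain at most $M/k$ nodes each, and let $\varphi_1,\dots,\varphi_k$ be their bumps. Write
$$f_x=c_2k^{-\alpha}\sum_ix_i\varphi_i,\qquad |x|_p=k^{-1/p}\|x\|_{\ell_p}.$$
Then $\|f_x-f_{x'}\|_p\asymp k^{-\alpha}|x-x'|_p$. All vectors used below have $|x|_p\le C$, so $f_x\in K_0$ by (11) when $c_2$ is small.

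*Proof of Proposition 2(1).* We combine moment matching (Lepski et al., 1999) with a dimension count in the manner of Lorentz (1960).

By comparison of volumes, $[-1,1]^k$ contains at least $(et)^{-k}$ points that are $t$-separated in $|\cdot|_1$, and hence in $|\cdot|_p$. Let $m\ge k$ and $t=k/(20m)$. The number of points then exceeds $\binom{m+k}{k}$. So they carry a signed measure $\tau$ with $\|\tau\|=1$ that annihilates all polynomials of degree at most $m$.

Expanding $P_{f_x}$ in Walsh functions and using Parseval's identity gives
$$\Big\|\int P_{f_x}\,d\tau\Big\|_{\ell_1}^2\le\sum_{l>m}\binom Ml(2c_2k^{-\alpha})^{2l}.$$
Put $u=Mk^{-2\alpha}/m$. The sum vanishes if $m\ge M$. For small $c_2$ it is at most $(u/8)^m$ if $u\le1$. Lemma 7 therefore gives $\mathcal E\ge c(k^{1-\alpha}/m)^\lambda$ whenever
$$m\ge M,\qquad\text{or}\qquad u\le1\ \text{ and }\ m\log(8/u)\ge2L .$$

We apply this with the following choices.

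- The pairs $(k,m)=(1,M)$ and $(M,M)$ give $cM^{-\lambda}$ and $cM^{-\alpha\lambda}$.
- If $\alpha>1$ and $L\le M\le L^{2\alpha+1}$, take $k=\lceil(M/L)^{1/(2\alpha)}\rceil$ and $m=\lceil L\rceil$. Then $u\le1$ and $k^{1-\alpha}/m\asymp\rho$. If $M<L$, then $\rho\le C/M$ and the first choice suffices.
- If $\alpha\le1$ and $T\ge1$, take $k=m=\lceil BL/\log(e+T)\rceil$. For a large constant $B\ge4$ we have $1/u\ge(e+T)^{1/2}$, and $k^{-\alpha}\asymp\rho$.

It remains to treat $T\le1$, where $\rho\asymp L^{-\alpha}$. We use the standard argument for exactly observed inputs. Take $k=\lceil2L\rceil$ and $t=e^{-2}$, which gives at least $2n$ functions at mutual distance at least $ck^{-\alpha}$. Let $\mu$ be uniform on them, and give $F$ independent values $\pm c'k^{-\alpha\lambda}$ there. Even if the training functions are revealed, at least half of the signs remain unseen. Hence $\mathcal E\ge cL^{-\alpha\lambda}$. ∎

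*Proof of Proposition 2(2).* Choose $k\asymp M^{p/(p+1)}$, at least $M^{p/(p+1)}$ and at least a large constant. Let $s$ be the least odd integer with $s\ge k^{1/p}$. Since $s\ge M/k$, the function $P_{f_x}(z)$ is a polynomial of degree at most $s$ in each $x_i$.

*One cap.* We use alternating binomial weights, as in the dual polynomials of Špalek (2008). Fix an integer $q\ge2p+1$ and put $N=(q+1)s$. For integers $|t|\le N$ let
$$W(t)=\frac{\binom{2N}{N+t}}{\binom{2N}{N}}\left(\frac{\cos(s\arccos(t/N))}{t}\right)^{2q}.$$
As $s$ is odd, the second factor is a polynomial of degree $2q(s-1)$. We have $W(0)=(q+1)^{-2q}$ and $0\le W(t)\le|t|^{-2q}$. A difference of order $2N$ annihilates polynomials of lower degree, so
$$\sum_t(-1)^tW(t)\,t^l=0,\qquad 0\le l\le s .$$
Normalize $W$ on the even and on the odd integers to obtain probability measures $\nu_0$ and $\nu_1$. Their moments agree up to order $s$. Their absolute moments of order $4p$ are bounded by a constant, although their supports may extend to $N\asymp k^{1/p}$.

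*All caps.* The products $\nu_0^{\otimes k}$ and $\nu_1^{\otimes k}$ need not be supported where $|x|_p\le C$. We truncate their difference in a way that preserves the cancellation exactly. Choose a constant $B>1$ with $(B-1)^p\ge1+\max_a\int|t|^pd\nu_a$. Let $\chi_i$ be the indicator of $\{\sum_{l\ne i}|x_l|^p\le B^pk\}$, and set
$$\tau=\sum_{i=1}^k\chi_i\cdot\Big(\nu_0^{\otimes(i-1)}\otimes(\nu_0-\nu_1)\otimes\nu_1^{\otimes(k-i)}\Big).$$
Since $\chi_i$ does not depend on $x_i$, integration in $x_i$ shows that each term annihilates $P_{f_x}(z)$. Every atom satisfies $|x|_p\le B+Nk^{-1/p}\le C$. On $\{|x|_p\le B\}$ all the $\chi_i$ equal one, and $\tau$ telescopes to $\nu_0^{\otimes k}-\nu_1^{\otimes k}$.

Under any product of copies of $\nu_0$ and $\nu_1$, the fourth moment inequality gives $\mathbb P(|x|_p>B-1)\le Ck^{-2}$. Hence $|\tau|(\{|x|_p>B-1\})\le C/k$ and $\|\tau\|\ge1$.

Consider an atom with $|x|_p\le B-1$. An atom of opposite sign either differs from it in every coordinate or lies outside $\{|x|_p\le B\}$. In both cases their distance in $|\cdot|_p$ is at least one. Any two distinct atoms are at distance at least $k^{-1/p}$. Therefore
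$$\int\operatorname{sep}^{-\lambda}d|\tau|\le Ck^{\alpha\lambda}(1+k^{\lambda/p-1})\le Ck^{\alpha\lambda},$$
and Lemma 7 gives the result. ∎

*Proof of Proposition 2(3).* By part (1) we may assume that $M$ is large. Take an even $k\asymp M^{p\beta/(p\beta+1)}$ and put $s=M/k$. Then $s^\beta\asymp k^{1/p}$ and $k^{-\alpha}\asymp M^{-\gamma}$.

Let $\Xi_i$ be the set of nodes in the support of $\varphi_i$, so that $1\le|\Xi_i|\le s$. Let $\psi_\xi$ be disjoint bumps of radius comparable to $M^{-1/(d-1)}$, centered at the nodes. In the $i$th cap we use *smooth pieces* $t\varphi_i$ with $|t|\le3$, and *rough pieces*
$$g_z=6\sqrt s\sum_{\xi\in\Xi_i}z_\xi\psi_\xi,\qquad z\in\{\pm1\}^{\Xi_i}.$$
Our functions are $c_2k^{-\alpha}$ times a sum of one piece from each cap. By (11), $k^{-\alpha}\|g_z\|_{W_p^r}\le Cs^\beta k^{-1/p}\le C$. So for small $c_2$, every such function with at most one rough piece lies in $K_0$.

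*One cap.* Round $t\varphi_i$ to $g_z$ with probability $2^{-|\Xi_i|}\ell_z(t)$, where
$$\ell_z(t)=\prod_{\xi\in\Xi_i}\Big(1+\frac{z_\xi t\varphi_i(\xi)}{6\sqrt s}\Big).$$
This replaces the nodal values by independent variables with the same means. It leaves the law of the readings unchanged, because $P_f$ is affine in each nodal value.

For complex $|t|\le3$ we have $|\log\ell_z(t)-t\ell_z'(0)|\le1/4$. Hence
$$|\ell_z(t)|\le e^{1/2}\big(\ell_z(3)+\ell_z(-3)\big).$$
Put $m=\lceil3\log M\rceil$ and $\eta=5\cdot3^{-m}$. Let $Y$ be binomial with parameters $m$ and $1/2$. Let $\sigma_0$ and $\sigma_1$ be the laws of $Y/m$ given that $Y$ is even and odd, respectively. Their moments agree up to order $m-1$, so Cauchy's estimates give
$$\Big|\int\ell_z\,d(\sigma_0-\sigma_1)\Big|\le\frac\eta2\big(\ell_z(3)+\ell_z(-3)\big).$$

Let $\nu$ be $(1-\eta)\sigma_1$ together with masses $\eta/2$ at $3$ and at $-3$. Then $\int\ell_z\,d\nu\ge(1-\eta)\int\ell_z\,d\sigma_0$ for every $z$. Rounding $\nu-(1-\eta)\sigma_0$ therefore produces $\eta\,\omega_i$, where $\omega_i$ is a probability measure on rough pieces. Thus, in cap $i$, we may replace $\nu$ by $(1-\eta)\sigma_0+\eta\,\omega_i$ without changing the law of the readings.

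*All caps.* Start from $\nu^{\otimes k}$ and make this replacement in caps $1,\dots,k/2$ in turn, stopping when a rough piece appears. The result is
$$\tau_+=(1-\eta)^{k/2}\sigma_0^{\otimes k/2}\otimes\nu^{\otimes k/2}+\sum_{i\le k/2}\eta(1-\eta)^{i-1}\sigma_0^{\otimes(i-1)}\otimes\omega_i\otimes\nu^{\otimes(k-i)}.$$
Define $\tau_-$ in the same way using the other half of the caps. Both are probability measures on $K_0$, and $\tau=\tau_+-\tau_-$ satisfies $\int P_f\,d\tau=0$.

In the first half of the caps, every atom of $\tau_-$ has only pieces from the support of $\nu$. The atoms of the first term of $\tau_+$ are therefore at distance at least $ck^{-\alpha}/m$ from all atoms of $\tau_-$. The same holds with the signs exchanged.

The remaining terms have total mass at most $k\eta$. A rough piece has modulus at least $6$ on a set of measure at least $c/M$, while smooth pieces are bounded by $3$. Comparing the pieces in the first cap shows that any atom of $\tau_+$ and any atom of $\tau_-$ are at distance at least $ck^{-\alpha}M^{-1/p}/m$. Hence $\|\tau\|=2$ and
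$$\int\operatorname{sep}^{-\lambda}d|\tau|\le C(mk^\alpha)^\lambda\big(1+k\eta M^{\lambda/p}\big)\le C(mk^\alpha)^\lambda .$$
Lemma 7 completes the proof of Proposition 2, and with it the proofs of Theorems 1 and 2. ∎

## 4 Conclusion

We have determined how the number of training functions and the number of noisy nodes jointly limit the learning of Hölder functionals on spherical Sobolev balls. For regular parameters, the benchmark rate requires $M\gtrsim(\log n)^{2\alpha+1}$. Well below that threshold, the optimal estimator resolves the functional more finely than any single input can be recovered. The gain ends at the resolution $M^{-\gamma}$, where different functionals can generate identically distributed data.

The exact logarithmic factors remain open for $p=\infty$, for $\alpha\le1/2$, and at $\alpha=1$ and $\alpha=1+1/p$. Our estimator uses the values of $p$, $r$ and $\lambda$, and we make no claim that its minimization step is computationally efficient.

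| Notation | Description |
|---|---|
| $n$, $L$ | number of training functions, and $\log n$ |
| $M$, $\Xi$ | number of nodes, and the nodes |
| $\alpha$, $\lambda$ | input smoothness $r/(d-1)$, and Hölder exponent of $F$ |
| $M^{-\gamma}$ | resolution attainable with unlimited training data |
| $\rho$ | resolution limit due to the finite sample |
| $k_j$, $h_j$ | order of the dimension, and resolution, at level $j$ |
| $N_j$, $b_j$ | numbers of cells and of replicates at level $j$ |
| $q_f$, $\widehat q$ | density attached to $f$, and its estimate |

*Table 1: Notation.*
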